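# Decoded Message Passing under Mutual Interference: A Square-Root Law for Linear Schemes and an Unbounded Gain from Message Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In topological interference management with decoded message passing (TIM-MP), receivers forward decoded messages so that their neighbors can cancel interference. If every interfering link is mutual, this is of no use to orthogonal access. We ask how much it can give to other codes, for channels that stay constant during communication. For linear schemes, we show that message passing raises the symmetric degrees of freedom (DoF) at most to the square root of their value without it. The law is tight within a factor $\sqrt2$: there are networks whose optimal symmetric DoF are $1/k$ with message passing and arbitrarily close to $2/(k(k+1))$ without it, both in the information-theoretic sense. For successive index coding, the constant in the law is asymptotically exact. We then allow messages to be decoded and passed in parts. For every $\epsilon>0$, we construct a network with mutual interference in which this approaches one half DoF per user, while passing whole messages yields at most $\epsilon$. The last bound holds for all codes, linear or not, and for all time sharing among decoding orders.

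## I. Introduction

Topological interference management (TIM) studies partially connected networks whose transmitters know only which links are present [1]. Its linear schemes correspond to those of index coding [2]. In a cellular uplink, the base stations can also forward decoded messages over the backhaul [3]. Yi and Caire [4] combined these two features in the TIM-MP problem and introduced its wired counterpart, successive index coding (SIC). They identified orthogonal access with acyclic set coloring of the conflict digraph.

The gains in [4] come from one-way interference. If all interference is mutual, acyclic sets are independent sets, and Yi and Caire remark that message passing then does not help [4, Remark 5]. This is true of orthogonal access. However, a decoding order still cancels one direction of every mutual link, and what remains may be easier to align. We therefore ask: *when all interference is mutual, how much can message passing add to the DoF?*

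The closest earlier results concern local coloring. Orienting a conflict graph improves the rate of this form of alignment by at most a constant factor [5], and the best constant is $e$ [6]. The known large gaps between coding and coloring [7] do not answer the question, because those codes need no message passing. To establish a gain, one needs a converse against every code that does without it.

Our results are as follows.

1. Section III shows that a linear scheme giving $\rho_v$ DoF to each user $v$ with message passing can be converted into one giving $\rho_v^2$ without it. The conversion is a vector form of the rank argument for fooling sets due to Dietzfelbinger, Hromkovič and Schnitger [8].
2. Section IV shows that this law is tight, within $\sqrt2$ for TIM-MP and asymptotically for SIC. We turn any tournament into a network that behaves like the tournament with message passing, and almost like a clique without it. We apply this to the matrices of Friesen, Hamed, Lee and Theis [9].
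3. Section V shows that no such law survives if messages may be split into arbitrarily many parts. In [4], multiple-round message passing means time sharing among decoding orders. We prove that this can lose an unbounded factor against interleaved decoding, whatever code is used.

Message splitting is a classical aid to successive decoding [10], [11], and our interleaved decoder is in the spirit of ZigZag decoding [12]. The networks of Section V are modeled on Burling's triangle-free graphs [13], whose fractional chromatic number is unbounded [14].

**Notations:** We write $[n]=\{1,\dots,n\}$. In a graph $\mathcal G$, $\mathcal N(v)$ is the set of neighbors of $v$, and $\omega(\mathcal G)$ is the clique number. Given a total order $\prec$, we write $\mathcal N^{\succ}(v)$ for the neighbors that come after $v$. The length of a binary word $w$ is $|w|$, and $s_{<j}$ is the prefix of $s$ of length $j-1$.

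## II. System Model

### A. Channel Model

A network with mutual interference is described by an undirected conflict graph $\mathcal G=(\mathcal V,\mathcal E)$ on $K$ users. Receiver $v$ observes
$$Y_v(t)=h_{vv}X_v(t)+\sum_{u\in\mathcal N(v)}h_{vu}X_u(t)+Z_v(t).$$
The inputs have average power at most $P$, and the noise is i.i.d. standard complex Gaussian. As in [1], the coefficients are constant during communication. Their magnitudes lie in $[1/\Delta,\Delta]$ for a fixed $\Delta\ge1$. They are known only to the receivers, and a code must work for all admissible values. We do not assume $h_{uv}=h_{vu}$.

In the corresponding index coding problem, a server broadcasts a function of all messages. Receiver $v$ knows the messages of all users outside $\mathcal N(v)\cup\{v\}$ and decodes without error. Rates are message lengths divided by the broadcast length.

### B. Problem Statement

**Definition 1 ($m$-Part Message Passing).** Each message consists of $m$ independent uniform parts, some possibly empty, and all $mK$ parts are totally ordered. Each receiver estimates each of its own parts from its observation and the estimates of all earlier parts. Encoders are arbitrary, and the probability of any error must vanish. Time sharing among codes with different orders is allowed.

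Let $d_m(\mathcal G)$ be the optimal symmetric DoF, and let $r_m(\mathcal G)$ be the optimal symmetric index coding rate. The case $m=1$ is the multiple-round model of [4], so $r_1=1/\beta^{\rm SIC}$. The subscript $0$ denotes no message passing.

**Definition 2 (Linear Scheme).** Two distinct parts *conflict* if their users are equal or adjacent. A linear scheme of length $\ell$ over a field $\mathbb F$ assigns to each part $p$ a precoder $V_p\in\mathbb F^{\ell\times k_p}$ and a combiner $U_p\in\mathbb F^{k_p\times\ell}$ such that
$$U_pV_p=I,\qquad U_pV_q=0\ \text{ whenever $p,q$ conflict and } p\prec q. \tag{1}$$
The rate of a user is the sum of $k_p/\ell$ over its parts. Without message passing, each user has one part, and $U_pV_q=0$ is required for all conflicting $p,q$.

Let $\lambda_m^{\mathbb F}(\mathcal G)$ be the supremum of the symmetric rates obtained by time sharing among such schemes. A receiver that subtracts the earlier parts and applies $U_p$ sees part $p$ free of interference. Hence $r_m\ge\lambda_m^{\mathbb F}$ for finite $\mathbb F$. With an outer Gaussian code on each part, also $d_m\ge\lambda_m^{\mathbb C}$.

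### C. Outer Bounds

A *unit polymatroid* is a nondecreasing submodular function $f:2^{\mathcal V}\to[0,1]$ with $f(\emptyset)=0$. Write $f(A\mid B)=f(A\cup B)-f(B)$, and define
$$\sigma_0(\mathcal G)=\sup_f\min_v f(v\mid\mathcal N(v)),\qquad 
\sigma_1(\mathcal G)=\sup_{f,\prec}\frac1K\sum_v f(v\mid\mathcal N^{\succ}(v)),$$
where $f$ ranges over unit polymatroids and $\prec$ over total orders of $\mathcal V$. The next lemma adapts the submodular bound of [7]. Its Gaussian case uses the submodularity of the entropy of sums [15].

**Lemma 1.** *Both $d_0$ and $r_0$ are at most $\sigma_0$. For $m\ge1$, both $d_m$ and $r_m$ are at most $\min\{m\sigma_1,\,1/\omega\}$.*

*Proof:* See Appendix B.

## III. A Square-Root Law for Linear Schemes

**Theorem 1 (Square-Root Law).** *Fix a graph $\mathcal G$, a field $\mathbb F$ and $m\ge1$. If time sharing among linear $m$-part schemes achieves the rates $(\rho_v)$, then time sharing among linear schemes without message passing achieves at least $(\rho_v^2/m)$. Consequently,*
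$$\lambda_m^{\mathbb F}\le\sqrt{m\,\lambda_0^{\mathbb F}}.$$
*In particular, $\lambda_1^{\mathbb C}\le\sqrt{d_0}$, and $\lambda_1^{\mathbb F}\le\sqrt{r_0}$ for finite $\mathbb F$.*

*Proof:* See Appendix C.

**Remark 1.** Exchanging precoders with transposed combiners gives a scheme for the reversed decoding order. The tensor product of the two schemes nulls both directions of every link, so it needs no backhaul. ◊

## IV. The Tightness of the Square-Root Law

**Definition 3 (Unfolded Tournament).** Let $\mathcal T$ be a tournament on $[n]$. The graph $\mathcal G(\mathcal T,N)$ has vertex set $[n]\times[N]$. It has an edge between $(a,i)$ and $(b,j)$ whenever $a\to b$ in $\mathcal T$ and $i>j$.

If users are decoded in increasing order of their second coordinate, receiver $(b,j)$ is left only with interferers of types $a\to b$. A scheme for the conflict digraph $\mathcal T$ therefore serves the whole network. Without message passing, the $n$ types behave almost like a clique, although the graph need not contain a large one.

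**Lemma 2.** *For every tournament $\mathcal T$ on $n$ vertices, $\sigma_0(\mathcal G(\mathcal T,N))\le\frac1n+\frac2N$.*

*Proof:* See Appendix D.

**Theorem 2 (Tightness).** *Let $N\ge k\ge2$.*

*(a) For $n=k(k+1)/2$, there is a graph on $nN$ users with*
$$d_1=\lambda_1^{\mathbb C}=\frac1k,\qquad \frac1n\le d_0\le\frac1n+\frac2N .$$

*(b) If $k-1$ is a positive power of a prime $p$ and $n=k^2-k+1$, there is a graph on $nN$ users with*
$$r_1=\lambda_1^{\mathbb F_p}=\frac1k,\qquad \frac1n\le r_0\le\frac1n+\frac2N .$$

*Proof:* See Appendix E.

As $N\to\infty$, the ratio $d_1/\sqrt{d_0}$ in (a) tends to $\sqrt{(k+1)/(2k)}>1/\sqrt2$. The ratio $r_1/\sqrt{r_0}$ in (b) tends to $\sqrt{k^2-k+1}/k$, which approaches $1$ as $k$ grows.

**Remark 2.** The gain can be polynomial in the number of users. Taking $N=2n$ in (a) gives $K=2n^2<(k+1)^4$ and $d_1/d_0\ge(k+1)/4>K^{1/4}/4$. Since $d_0\ge1/K$ always holds, Theorem 1 limits the gain of linear whole-message schemes to $\sqrt K$. ◊

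**Example 1.** Let $\mathcal T$ be the directed triangle, and give the three types the beamforming vectors $(1,0)$, $(0,1)$ and $(1,1)$. After cancellation, all interference at a receiver lies along one vector different from its own. Thus $d_1=1/2$, while $d_0\le1/3+2/N$.

For $N\ge13$, one-to-one alignment with message passing therefore beats every code without it, including orthogonal access. The local dichromatic number used in [4, Lemma 4] misses this gain, because it also counts neighbors that have already been canceled. ◊

## V. Message Splitting

The bound in Theorem 1 weakens as $m$ grows. The following networks show that this is unavoidable.

**Definition 4 (Binary Tree Network).** The users of $\mathcal B_L$ are the pairs $(j,s)\in[L]\times\{0,1\}^L$ with $s_j=0$. We call $j$ the *level* and $s$ the *leaf*. For $i<j$, users $(i,s')$ and $(j,s)$ are adjacent if $j$ is the first position at which $s$ and $s'$ differ. There are no other edges. We call $(i,s')$ the *shallower* end of the edge and $(j,s)$ the *deeper* end.

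The graph is triangle-free. Indeed, a triangle would have levels $i<j<l$. Its first two leaves would agree with the third before position $l$, and hence with each other at position $j$.

**Theorem 3 (Unbounded Gain from Splitting).** *There is a sequence $\epsilon_L\to0$ such that the following hold on $\mathcal B_L$ for all $L\ge2$ and $m\ge1$.*

*(a) $\dfrac{m}{2m+L-1}\le d_m\le\dfrac12$. The lower bound is achieved by a linear scheme over any field.*

*(b) $d_0\le2/\lfloor\sqrt L\rfloor$.*

*(c) $d_m\le m\,\epsilon_L$.*

*The same bounds hold for $r_0$ and $r_m$.*

*Proof:* See Appendix F.

Thus $\sup_m d_m(\mathcal B_L)=1/2$ for every $L\ge2$, whereas the symmetric DoF in the model of [4] tend to zero. By (c), no fixed number of parts attains a constant fraction of $\sup_m d_m$ on all networks.

**Remark 3.** In the scheme of (a), receivers decode only their own messages, and each decoded part is sent at most once to each neighbor. The gain comes from the schedule. ◊

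**Remark 4.** For $m=L$, parts (a) and (b) give $\lambda_m^{\mathbb C}\ge1/3$ and $\lambda_0^{\mathbb C}=O(m^{-1/2})$. The factor $\sqrt m$ in Theorem 1 therefore cannot be replaced by $o(m^{1/4})$. ◊

## VI. Conclusion

Decoded message passing can give large gains even when all interference is mutual. For linear schemes that pass whole messages, the largest gain takes a rate to its square root, up to a constant factor. With split messages, one half DoF per user can be approached on networks where whole-message passing achieves almost nothing.

We have not determined the best constant in the Gaussian square-root law, which lies between $1/\sqrt2$ and $1$. Nor have we determined the best exponent of $m$, which lies between $1/4$ and $1/2$. The converses in Theorems 2 and 3 cover all codes, but Theorem 1 is claimed only for linear schemes.

## Appendix

### A. Preliminaries

Every unit polymatroid obeys the following rules, as does its restriction to a subset of users.

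- **(P1)** $f(A\mid B)$ is nonincreasing in $B$.
- **(P2)** $f(A\cup A'\mid B)=f(A\mid B)+f(A'\mid A\cup B)$.
- **(P3)** $f(A\mid C)\le f(A\mid B)+f(B\mid C)$.

Rule (P1) follows from submodularity and monotonicity, and (P2) is an identity. For (P3), bound $f(A\mid C)$ by $f(B\cup A\mid C)$ and apply (P2) and (P1).

We use two published results. A square matrix $M$ is a *fooling-set matrix* if $M_{aa}\ne0$ for all $a$ and $M_{ab}M_{ba}=0$ for all $a\ne b$.

**Fact 1** ([9, Theorem 5.1 and Lemmas 4.2–4.4, with their constructions]). *For every $k\ge1$, there is a rational fooling-set matrix of order $k(k+1)/2$ and rank $k$. For $k=p^t+1$ with $p$ prime and $t\ge1$, there is one over $\mathbb F_p$ of order $k^2-k+1$ and rank $k$. In both cases, the leading $k\times k$ submatrix is triangular.*

Let $\Sigma_a$ be the set of binary words of length at most $a$, including the empty word $\varnothing$. A map $e:\Sigma_a\to\Sigma_c$ is a *strong embedding* if words of equal length have images of equal length, and $e(xi)$ extends $e(x)i$ whenever $|x|<a$ and $i\in\{0,1\}$. The next statement is a finite case of Milliken's tree theorem.

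**Fact 2** ([16]). *For every $a\ge2$, there is $c$ with the following property. For every two-coloring of the strong embeddings $\Sigma_2\to\Sigma_c$, there is a strong embedding $e:\Sigma_a\to\Sigma_c$ such that $e\circ e'$ has the same color for all strong embeddings $e':\Sigma_2\to\Sigma_a$.*

### B. Proof of Lemma 1

Consider a Gaussian code of block length $\ell$, and set the coefficients of all links to $1$. We may feed each decoder the true earlier parts, since this does not change the event that some error occurs.

For each user $v$, select a part $W'_v$ of largest rate, so that its rate is at least $R_v/m$. Order the users as their selected parts are ordered. Let $\Omega$ collect all unselected parts. With $Z$ a block of noise, define
$$F(S)=h\Big(Z+\sum_{u\in S}X_u\,\Big|\,\Omega\Big)-h(Z).$$
Given $\Omega$, the codewords are independent. Hence, for $v\notin S$,
$$F(v\mid S)=I\Big(W'_v;\ X_v+\sum_{u\in S}X_u+Z\,\Big|\,\Omega\Big).$$
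This is nonnegative, and by data processing it is nonincreasing in $S$. Also $F(\mathcal V)\le\ell\log(1+K^2P)$. So $F/(\ell\log(1+K^2P))$ is a unit polymatroid.

Give receiver $v$ all of $\Omega$. It can then subtract the codewords of its earlier neighbors. Given $\Omega$, the earlier selected parts are independent of the pair formed by $W'_v$ and the remaining signal. Fano's inequality yields
$$\ell R_v/m\le F(v\mid\mathcal N^\succ(v))+o(\ell).$$
The average rate is therefore at most $m\sigma_1\log(1+K^2P)$. This bound is preserved by time sharing, so $d_m\le m\sigma_1$.

Without message passing, $\Omega$ is empty and $\mathcal N(v)$ replaces $\mathcal N^\succ(v)$. Time sharing is covered because unit polymatroids form a convex set. Thus $d_0\le\sigma_0$.

For a clique $Q$, reveal all messages outside $Q$. Each receiver in $Q$ is left with $\sum_{u\in Q}X_u$ plus noise, and the joint law of this signal and the messages is the same for all of them. Apply Fano's inequality to each part of each user in $Q$, and sum by the chain rule in decoding order. This gives $\sum_{v\in Q}R_v\le\log(1+K^2P)$, so $d_m\le1/\omega$.

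For index coding with broadcast $Y$, use instead $F(S)=H(Y\mid\Omega,(W'_u)_{u\notin S})$. For $v\notin S$,
$$F(v\mid S)=H(W'_v)-H\big(W'_v\mid Y,\Omega,(W'_u)_{u\notin S\cup\{v\}}\big).$$
This is nonnegative and nonincreasing in $S$. It equals $H(W'_v)$ at $S=\mathcal N^\succ(v)$, or at $S=\mathcal N(v)$ without message passing. Moreover, $F(\emptyset)=0$ and $F(\mathcal V)$ is at most the broadcast length, so the polymatroid bounds follow as before. Finally, $Y$ and the messages outside a clique determine the parts inside it one after another, which gives $r_m\le1/\omega$. ∎

### C. Proof of Theorem 1

Given a scheme satisfying (1), set
$$\tilde V_p=V_p\otimes U_p^{\mathsf T},\qquad \tilde U_p=U_p\otimes V_p^{\mathsf T}.$$
Then
$$\tilde U_p\tilde V_q=(U_pV_q)\otimes(U_qV_p)^{\mathsf T}.$$
For $p=q$, this is the identity of order $k_p^2$. For conflicting $p,q$, one of the two factors vanishes, whichever part comes first.

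Concatenate the precoders of each user and stack its combiners. The result is a scheme of length $\ell^2$ without message passing. By the Cauchy–Schwarz inequality, a user of original rate $\rho=\sum_pk_p/\ell$ now has rate $\sum_pk_p^2/\ell^2\ge\rho^2/m$.

Under time sharing, convert each constituent scheme and keep the same time fractions. Convexity of $\rho\mapsto\rho^2$ completes the proof. ∎

### D. Proof of Lemma 2

Let $A_b$ and $B_b$ be the sets of in-neighbors and out-neighbors of $b$ in $\mathcal T$. For $v=(b,j)$,
$$\mathcal N(v)=(A_b\times\{j+1,\dots,N\})\cup(B_b\times[j-1]).$$
Put $C_j=[n]\times\{j\}$. Because $\mathcal T$ is a tournament, $C_j\setminus\{v\}=(A_b\cup B_b)\times\{j\}$. Apply (P3) with this intermediate set, followed by (P2) and (P1):
$$\begin{aligned}
f(v\mid\mathcal N(v))\le{}& f(v\mid C_j\setminus\{v\})\\
&+f(A_b\times\{j\}\mid A_b\times\{j+1,\dots,N\})\\
&+f(B_b\times\{j\}\mid B_b\times[j-1]).
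\end{aligned}$$
For fixed $j$, the first terms sum over $b$ to at most $f(C_j)\le1$, by (P1) and (P2). For fixed $b$, the second terms telescope over $j$ to at most $1$, and so do the third. Hence
$$\sum_vf(v\mid\mathcal N(v))\le N+2n.$$
Dividing by the number $nN$ of users proves the lemma. ∎

### E. Proof of Theorem 2

Take the appropriate matrix $M$ from Fact 1. Choose a tournament $\mathcal T$ in which $a\to b$ implies $M_{ba}=0$. Since the leading block of $M$ is triangular, we can make $\mathcal T$ transitive on its $k$ indices. Let $\mathcal G=\mathcal G(\mathcal T,N)$.

Factor $M_{ba}=\mathbf u_b\mathbf v_a$ with row and column vectors of length $k$. Give user $(a,i)$ the precoder $\mathbf v_a$ and the combiner $\mathbf u_a/M_{aa}$. Order the users by increasing second coordinate, breaking ties arbitrarily. Every later neighbor $(a,i)$ of $(b,j)$ has $a\to b$, so (1) holds and the rate is $1/k$.

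Label the transitive indices $a_1,\dots,a_k$ so that $a_i\to a_j$ for $i>j$. The users $(a_i,i)$ form a clique, so the rate $1/k$ is optimal by Lemma 1.

Without message passing, scheduling the $n$ independent sets $\{a\}\times[N]$ achieves $1/n$. Lemmas 1 and 2 give the upper bound. ∎

### F. Proof of Theorem 3

We first give the scheme. For the converse, we treat two special decoding orders and then reduce every order to one of them.

#### 1) Achievability

For a leaf $s$, let $\phi_s(z)=\sum_{i=1}^Ls_iz^{i-1}$. Each user $u=(j,s)$ has $m$ one-symbol parts $(u,a)$, where $0\le a<m$. The precoder of $(u,a)$ is the coefficient vector of the pair of polynomials
$$\big(z^a,\ z^a\phi_s(z)\big).$$
We reserve $m$ coordinates for the first polynomial and $m+L-1$ for the second. The length is thus $2m+L-1$.

Let $\bar s$ be $s$ with its $j$th digit changed from $0$ to $1$. The combiner of $(u,a)$ maps a pair $(y,y')$ to the coefficient of $z^{j-1+a}$ in $\phi_{\bar s}\,y-y'$. Applied to the precoder of a part $(u',b)$, where $u'$ has leaf $s'$, it returns the coefficient of $z^{j-1+a}$ in
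$$z^b(\phi_{\bar s}-\phi_{s'}).$$
There are three cases.

- If $u'=u$, the difference $\phi_{\bar s}-\phi_{s'}$ is $z^{j-1}$. The result is $1$ for $b=a$ and $0$ otherwise.
- If $u'$ is a shallower neighbor, then $s'$ and $\bar s$ agree in their first $j$ digits. The difference is divisible by $z^j$, so the result is $0$ unless $b<a$.
- If $u'$ is a deeper neighbor, then $s'$ and $\bar s$ agree in their first $j-1$ digits. The result is $0$ unless $b\le a$.

Order the parts by increasing $a$, then by decreasing level, and break remaining ties arbitrarily. Condition (1) holds, which proves the lower bound in (a). The upper bound follows from Lemma 1, because $\mathcal B_L$ has an edge.

#### 2) Two monotone orders

Let $\mathcal N^{\rm sh}(u)$ and $\mathcal N^{\rm dp}(u)$ be the sets of shallower and deeper neighbors of $u$.

**Lemma 3.** *Let $g\ge1$ be an integer, and let $f$ be a unit polymatroid on the users of $\mathcal B_{g^2}$. Suppose that either (i) $f(u\mid\mathcal N^{\rm sh}(u))\ge\rho$ for all $u$, or (ii) $f(u\mid\mathcal N^{\rm dp}(u))\ge\rho$ for all $u$. Then $\rho\le2/g$.*

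*Proof:* Put $\theta=\rho-1/g$. In each case we find a set of value at least $g\theta$. Then $g\theta\le1$, as required.

*Case (i).* Let $A(w,i)$ be the set of users of level at most $i$ whose leaves extend $w$. We claim that for $t=0,\dots,g$ there is a word $w$ with $|w|\le tg$ such that
$$f(A(s,|w|))\ge t\theta\quad\text{for every leaf $s$ extending $w$.}$$
For $t=0$, take the empty word.

Given $w$ for some $t<g$, put $i=|w|$ and $A_l=A(w1^l,i)$ for $0\le l\le g$. These sets decrease with $l$, so $f(A_l\mid A_{l+1})\le1/g$ for some $l<g$. Let $w'=w1^l0$ and $j=|w'|\le(t+1)g$.

For any leaf $s$ extending $w'$, consider the user $u=(j,s)$. We have $A_{l+1}\subseteq\mathcal N^{\rm sh}(u)$ and $A(s,i)\subseteq A_l$. By (P1) and (P3),
$$\rho\le f(u\mid A_{l+1})\le f(u\mid A_l)+\frac1g\le f(u\mid A(s,i))+\frac1g.$$
Since $A(s,j)\supseteq A(s,i)\cup\{u\}$, the word $w'$ proves the claim for $t+1$.

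*Case (ii).* Let $D(s,i)$ be the set of users $(j,s')$ such that $j>i$ and $s'$ first differs from $s$ at position $j$. For a user $(i,s)$, this is its set of deeper neighbors. We claim that for $t=0,\dots,g$, every word $w$ with $|w|\le g^2-tg$ extends to a leaf $s$ with
$$f(D(s,|w|))\ge t\theta.$$
This is trivial for $t=0$.

For $t\ge1$, apply the claim for $t-1$ to each word $w_l=w1^l0$, where $0\le l<g$. We obtain leaves $s^{(l)}$ and users $u_l=(|w_l|,s^{(l)})$ such that $D_l=\mathcal N^{\rm dp}(u_l)$ satisfies $f(D_l)\ge(t-1)\theta$.

By (P2), there is $l$ with $f(u_l\mid C)\le1/g$, where $C=\{u_0,\dots,u_{l-1}\}$. By (P3),
$$\rho\le f(u_l\mid D_l)\le\frac1g+f(C\mid D_l),$$
so $f(C\cup D_l)\ge t\theta$. For $l'<l$, the leaf $s^{(l')}$ first differs from $s^{(l)}$ at position $|w_{l'}|$. Hence $C\cup D_l\subseteq D(s^{(l)},|w|)$, which proves the claim. ∎

For $g=\lfloor\sqrt L\rfloor$, padding leaves with zeros embeds $\mathcal B_{g^2}$ in $\mathcal B_L$. Lemma 3 and (P1) give $\sigma_0(\mathcal B_L)\le2/g$. With Lemma 1, this proves (b).

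#### 3) Dense sets of users

Under time sharing, different orders may serve different users. We must therefore work inside an arbitrary set containing a positive fraction of the users. A *copy* of $\mathcal B_c$ is the image of an injective map that sends edges to edges and preserves which end is deeper.

**Lemma 4.** *Fix $\epsilon>0$ and an integer $c\ge1$. For all sufficiently large $L$, every set $S$ containing at least an $\epsilon$ fraction of the users of $\mathcal B_L$ contains a copy of $\mathcal B_c$.*

*Proof:* Call a single leaf a $0$-*tree*, with no forks. A $c$-*tree* is a union of two $(c-1)$-trees whose leaves extend $x0$ and $x1$, respectively, for some word $x$. Its *forks* are $x$ and the forks of the two halves.

For a $c$-tree $\Lambda$, let $\mathcal V(\Lambda)$ consist of the users $(|x|+1,s)$ such that $x$ is a fork and $s\in\Lambda$ extends $x0$. The user given by $(x',s')$ is a shallower neighbor of the one given by $(x,s)$ exactly when $x'$ is a proper prefix of $x$ and $s'$ extends $x1$. This rule depends only on the tree structure, so $\mathcal V(\Lambda)$ is a copy of $\mathcal B_c$. We seek $\Lambda$ with $\mathcal V(\Lambda)\subseteq S$.

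Put $\eta=\epsilon/6$. An interval $J$ of levels is *rich* for a leaf $s$ if $(j,s)\in S$ for at least $\eta|J|$ levels $j\in J$.

*Claim.* For $c\ge0$ and $\delta>0$, there is $b_0$, depending only on $c,\delta,\eta$, with the following property. Let $w$ be a word, and let $J_1<\dots<J_c$ be disjoint intervals of levels greater than $|w|$, each of length $b\ge b_0$. Let $X$ consist of at least a $\delta$ fraction of the leaves extending $w$. If every $J_i$ is rich for every $s\in X$, then $X$ contains a $c$-tree $\Lambda$ with $\mathcal V(\Lambda)\subseteq S$.

We use induction on $c$. For $c=0$, take any leaf of $X$. For $c\ge1$, define two fractions:

- $\alpha(x)$ is the fraction of leaves extending $x$ that lie in $X$;
- $\gamma(x)$ is the fraction of leaves $s$ extending $x0$ for which $s\in X$ and $(|x|+1,s)\in S$.

Choose $j\in J_1$ uniformly, and then choose $x$ uniformly among the words of length $j-1$ extending $w$. Since $(j,s)\in S$ forces $s_j=0$, richness gives $\mathbb E\,\gamma(x)\ge2\delta\eta$.

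Along a uniformly random leaf extending $w$, the values of $\alpha$ form a martingale in $[0,1]$. Its increment after $x$ is $\pm(\alpha(x0)-\alpha(x1))/2$. The expected squared increments sum to the final variance, which is at most $1/4$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,|\alpha(x0)-\alpha(x1)|\le b^{-1/2}\le\delta\eta$$
once $b\ge(\delta\eta)^{-2}$. Some $x$ therefore satisfies
$$\gamma(x)-|\alpha(x0)-\alpha(x1)|\ge\delta\eta.$$
As $\gamma(x)\le\alpha(x0)$, both $\gamma(x)$ and $\alpha(x1)$ are at least $\delta\eta$.

Apply the induction hypothesis twice, with density $\delta\eta$ and intervals $J_2,\dots,J_c$: to $x0$ with the leaves counted by $\gamma(x)$, and to $x1$ with those counted by $\alpha(x1)$. The union of the two resulting trees proves the claim.

Now set $\delta=\eta^c/2$ and fix an integer $b\ge b_0$. Divide the levels into $W=\lfloor L/b\rfloor$ intervals of length $b$, discarding the remainder. The set $S$ has density at least $\epsilon/2$ in $[L]\times\{0,1\}^L$. For large $L$, it has density at least $\epsilon/3=2\eta$ on the retained levels. A random interval is thus rich for a random leaf with probability at least $\eta$.

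By convexity, $c$ independent random intervals are all rich for a random leaf with probability at least $\eta^c$. Two of them coincide with probability at most $c^2/W$, which is at most $\eta^c/2$ for large $L$. Hence some $c$ distinct intervals are all rich for at least a $\delta$ fraction of the leaves. The claim with $w=\varnothing$ completes the proof. ∎

#### 4) Arbitrary orders

We show that $\epsilon_L:=\sigma_1(\mathcal B_L)$ tends to zero. Part (c) then follows from Lemma 1.

Fix $\epsilon\in(0,1)$ and an integer $g>2/\epsilon$. Let $c$ be given by Fact 2 for $a=g^2$, and let $L$ be large enough for Lemma 4. Suppose that a unit polymatroid $f$ and an order $\prec$ satisfy
$$\frac1K\sum_vf(v\mid\mathcal N^\succ(v))\ge2\epsilon.$$
Every term is at most $1$, so
$$S=\{v:f(v\mid\mathcal N^\succ(v))\ge\epsilon\}$$
contains at least an $\epsilon$ fraction of the users. By Lemma 4, it contains a copy of $\mathcal B_c$, which we identify with $\mathcal B_c$.

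For $x\in\Sigma_c$, let $\hat x$ be $x$ padded with zeros to length $c$. Every strong embedding $\psi:\Sigma_2\to\Sigma_c$ determines an edge of $\mathcal B_c$, whose shallower and deeper ends are, respectively,
$$\big(|\psi(\varnothing)|+1,\ \widehat{\psi(01)}\big)\quad\text{and}\quad\big(|\psi(0)|+1,\ \widehat{\psi(00)}\big).$$
Color $\psi$ according to which end comes first in $\prec$. Take $e:\Sigma_a\to\Sigma_c$ from Fact 2, and map $\mathcal B_a$ injectively into $\mathcal B_c$ by
$$(j,s)\mapsto\big(|e(s_{<j})|+1,\ \widehat{e(s)}\big).$$

Consider an edge of $\mathcal B_a$ between $(i,s')$ and $(j,s)$, with $i<j$. Set
$$e'(\varnothing)=s_{<i},\quad e'(0)=s_{<j},\quad e'(00)=s,\quad e'(01)=s'.$$
Obtain $e'(1),e'(10),e'(11)$ from the last three words by changing digit $i$ to $1$. Then $e'$ is a strong embedding, and our edge is mapped to the edge determined by $e\circ e'$.

We have thus found a copy of $\mathcal B_{g^2}$ inside $S$ whose edges are all ordered alike. If deeper ends come first, the shallower neighbors of each user $v$ in the copy lie in $\mathcal N^\succ(v)$. Otherwise its deeper neighbors do. By (P1), the restriction of $f$ to the copy satisfies hypothesis (i) or (ii) of Lemma 3 with $\rho=\epsilon$. This gives $\epsilon\le2/g$, a contradiction.

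Hence $\sigma_1(\mathcal B_L)\le2\epsilon$ for all sufficiently large $L$, which completes the proof of Theorem 3. ∎
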